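# $\mathcal D$-Stability of Polynomial Matrices, One Pole at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion, Bachelier and Šebek showed that the zeros of a non-singular polynomial matrix lie in a region $\mathcal D$, the complement of the solution set of a quadratic matrix inequality, exactly when a certain LMI problem has a positive minimum. We give a short proof by induction on the number of poles of the inverse matrix. It rests on completing a square and dividing by a linear factor, and it covers repeated and infinite zeros. Two assumptions of the original paper, that the matrix describing $\mathcal D$ is non-singular and that the minimum is attained, are used only in one borderline case at infinity. With a suitable condition on the leading coefficient, the same induction gives the dual LMI criterion without a duality theorem.

**Keywords**

Polynomial Matrix, Zero Location, LMI, Pole Cancellation.

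## 1 Introduction

The transient behavior of a linear system is governed by the position of the zeros of a polynomial matrix $A(s)$. The main theorem of Henrion, Bachelier and Šebek [4, Theorem 1] turns the inclusion of these zeros in a region $\mathcal D$ into a Linear Matrix Inequality (LMI) problem. The region need not be convex or connected. The purpose of this note is to give a simpler proof of that theorem.

The earlier arguments closest to this result follow two routes.

- One can relax a rank-one problem and then recover a rank-one solution. This idea appears in [7] and is applied to Lyapunov's inequality in [5]. In [4] it takes a linear fractional representation, a lemma on pairs of vectors, a basis of a null-space built from the zeros of $A(s)$, and a dual basis. The proof is written for simple finite zeros, and repeated zeros are left to the literature.
- One can work with a constant matrix in canonical form. For the related class of LMI regions, the proof uses the Jordan form and a limiting argument, see [2] and [3, Theorem 3]. Equations of higher order must first be reduced to first order, as is done for Lyapunov theory in [9].

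We take neither route. A feasible point of the LMI defines a seminorm on polynomial matrices, and the difficult half of the theorem says that $\|I\|\le\kappa\|A\|$ for all these seminorms. We prove this by writing $I=A^{-1}A$ and removing the poles of $A^{-1}$ one by one. The gains are as follows.

- No eigenvector basis, canonical form, rank-one extraction or compactness argument is needed.
- A repeated zero only repeats the induction step, and a zero at infinity is removed by the same division.
- A term discarded at each step supplies the solution of the dual LMI.

The ingredients are classical. Reading a semidefinite matrix as a form on polynomials is standard in moment relaxations [6]. Inequality (5) below is Finsler's lemma [1] in dimension two. Difference quotients are the basic operation in the polynomial and rational models behind [9], and recursive cancellation of poles is used for matrix factorization in [8]. The contribution is their combination into the proof below, which we have not seen elsewhere. No result of these references is used.

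Section 2 states the LMI problem and Section 3 describes the regions. Section 4 contains the proof. Section 5 gives two examples, and the Appendix treats the optional reduced form of the LMI.

**Notations:** A star denotes conjugate transposition, $\otimes$ the Kronecker product and $|M|$ the Frobenius norm. For Hermitian $M$, we write $M\succeq0$, $M\succ0$ and $M\not\succeq0$ when $M$ is positive semidefinite, is positive definite, or has a negative eigenvalue, respectively. Poles of a rational matrix are taken in $\mathbb C\cup\{\infty\}$. The order of a pole is its largest order among the entries.

## 2 Problem Statement

Let $A(s)=A_0+A_1s+\cdots+A_ds^d$ be a complex $n\times n$ polynomial matrix with $d\ge1$ and $\det A(s)\not\equiv0$. Put $r=dn$ and

$$
\Pi(s)=\begin{bmatrix}I_n\\ sI_n\\ \vdots\\ s^dI_n\end{bmatrix},\qquad
\mathcal A=[A_0\ \cdots\ A_d],\qquad
\mathcal Q=[I_r\ \ 0],\qquad
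\mathcal P=[0\ \ I_r],
$$

so that $A=\mathcal A\Pi$ and $\mathcal P\Pi=s\mathcal Q\Pi$. Given a Hermitian matrix

$$
B=\begin{bmatrix}B^{00}&B^{01}\\ B^{10}&B^{11}\end{bmatrix}
$$

with $k\times k$ blocks, define, for Hermitian $X$ of size $r+n$,

$$
F(X)=B^{00}\otimes\mathcal QX\mathcal Q^\star+B^{10}\otimes\mathcal PX\mathcal Q^\star+B^{01}\otimes\mathcal QX\mathcal P^\star+B^{11}\otimes\mathcal PX\mathcal P^\star .
$$

Call $X$ *admissible* if $X\succeq0$ and $F(X)\succeq0$. Problem (13) of [4], normalized as in Remark 1 there, is

$$
\nu=\inf\{\operatorname{Trace}\mathcal A^\star\mathcal AX\ :\ X\text{ admissible},\ \operatorname{Trace}X_0=1\},\tag{1}
$$

where $X_0$ is the leading $n\times n$ block of $X$. We set $\nu=+\infty$ if the problem is infeasible. In [4], $B$ is non-singular and indefinite, and $\nu$ is written and used as an attained minimum. We state such assumptions only where we need them.

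## 3 Stability Regions

### 3.1 Finite Zeros

For $s\in\mathbb C$ let

$$
B(s)=B^{00}+B^{10}s+B^{01}s^\star+B^{11}ss^\star .
$$

The stability region and its complement are

$$
\mathcal D=\{s\in\mathbb C: B(s)\not\succeq0\},\qquad
\mathcal D^C=\{s\in\mathbb C: B(s)\succeq0\}.
$$

The finite zeros of $A$ are the points $z$ where $A(z)$ is singular. They are exactly the finite poles of $A^{-1}$.

### 3.2 Zeros at Infinity

As usual, $A$ has a zero at infinity if $A^{-1}$ has a pole there. Following [4, Sections 3.4 and 5.3], *such a zero counts as belonging to $\mathcal D$ exactly when $\mathcal D^C$ is bounded.*

Put $B(\infty)=B^{11}$, the limit of $B(s)/|s|^2$. Then $B(z)\not\succeq0$ at every zero $z$ that belongs to $\mathcal D$, except in the following *borderline case*:

$$
A\text{ has a zero at infinity},\qquad \mathcal D^C\text{ is bounded},\qquad B^{11}\succeq0.\tag{2}
$$

In this case $B^{11}$ is singular, since $B^{11}\succ0$ would make $\mathcal D^C$ unbounded.

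Finally, let $\ell_z(s)=s-z$ for finite $z$, and $\ell_\infty(s)=1$.

## 4 Proof of the LMI Conditions

Section 4.1 proves an inequality for one linear factor, and Section 4.2 iterates it. The theorem follows in Section 4.3 and its dual form in Section 4.4.

All polynomial and rational matrices below, other than $B(s)$, have $n$ columns. A polynomial matrix $C$ of degree at most $d$ can be written uniquely as $C=\mathcal C\Pi$ with $\mathcal C$ constant. For $X\succeq0$ put

$$
\|C\|_X=|\mathcal CX^{1/2}|.
$$

This is a seminorm, and $\|KC\|_X\le|K|\,\|C\|_X$ for constant $K$. The cost and the normalization in (1) are

$$
\operatorname{Trace}\mathcal A^\star\mathcal AX=\|A\|_X^2,\qquad \operatorname{Trace}X_0=\|I_n\|_X^2 .\tag{3}
$$

### 4.1 One Linear Factor

**Lemma 1** *Let $z\in\mathbb C\cup\{\infty\}$ satisfy $B(z)\not\succeq0$, and let $w\in\mathbb C$. There is a constant $c$ such that*

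$$
\|(s-w)H\|_X\le c\,\|\ell_zH\|_X\tag{4}
$$

*for all admissible $X$ and all polynomial matrices $H$ of degree less than $d$.*

**Proof** Write $\ell_z=\alpha+\beta s$ and choose $u$ with $u^\star B(z)u<0$. The Hermitian form on $\mathbb C^2$

$$
b(q,p)=u^\star(B^{00}qq^\star+B^{10}pq^\star+B^{01}qp^\star+B^{11}pp^\star)u
$$

is negative definite on the line $\alpha q+\beta p=0$. Scale $u$ so that $|p-wq|^2+b(q,p)$ is negative definite on this line too. Then, for some $c$ and all $q,p\in\mathbb C$,

$$
|p-wq|^2+b(q,p)\le c^2|\alpha q+\beta p|^2.\tag{5}
$$

Indeed, in linear coordinates $(t,y)$ with $t=\alpha q+\beta p$, the left side is $-a|y|^2+2\operatorname{Re}(ety^\star)+f|t|^2$ with $a>0$. Completing the square bounds it by $(f+|e|^2/a)|t|^2$.

Now write $H=\mathcal H\mathcal Q\Pi$, so that $sH=\mathcal H\mathcal P\Pi$. Summing (5) over corresponding entries $q$ of $\mathcal H\mathcal QX^{1/2}$ and $p$ of $\mathcal H\mathcal PX^{1/2}$ gives, for every $X\succeq0$,

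$$
\|(s-w)H\|_X^2+\operatorname{Trace}F(X)S\le c^2\|\ell_zH\|_X^2,
\qquad S=uu^\star\otimes\mathcal H^\star\mathcal H\succeq0.\tag{6}
$$

The trace is non-negative when $X$ is admissible. □

### 4.2 Pole Removal

**Lemma 2** *Let $G$ be a rational matrix such that $B(z)\not\succeq0$ at every pole $z$ of $G$, and such that $GA$ is polynomial of degree at most $d$. There is a constant $\kappa$ such that $\|GA\|_X\le\kappa\|A\|_X$ for all admissible $X$.*

**Proof** We use induction on the sum of the orders of the poles of $G$. If there is no pole, $G$ is constant and we take $\kappa=|G|$.

Otherwise, choose a pole $z$ and a finite point $w$ that is not a pole. The polynomial matrix $GA-G(w)A$ vanishes at $w$, so

$$
GA=G(w)A+(s-w)H\tag{7}
$$

with $H$ polynomial of degree less than $d$. Put

$$
G_1=\frac{\ell_z}{s-w}\,\bigl(G-G(w)\bigr),\qquad\text{so that}\quad G_1A=\ell_zH.\tag{8}
$$

On $\mathbb C\cup\{\infty\}$, the function $\ell_z/(s-w)$ has only a simple zero at $z$ and a simple pole at $w$. The latter is cancelled by $G-G(w)$. Passing from $G$ to $G_1$ therefore lowers the order of the pole $z$ by one and changes no other pole order. The induction hypothesis gives a constant $\kappa_1$ for $G_1$. By (7) and Lemma 1,

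$$
\|GA\|_X\le|G(w)|\,\|A\|_X+c\,\|G_1A\|_X\le\bigl(|G(w)|+c\kappa_1\bigr)\|A\|_X .\qquad\square
$$

The next lemma is needed only in the borderline case (2).

**Lemma 3** *Suppose that $B$ is non-singular and $B^{11}$ is singular. Let $X$ be admissible with $\|A\|_X=0$. If the finite poles of a rational matrix $G$ lie in $\mathcal D$ and $GA$ is polynomial of degree less than $d$, then $\|GA\|_X=0$.*

**Proof** We use induction on the order of the pole of $G$ at infinity. If there is none, Lemma 2 applies. Otherwise form (7) and (8) with $z=\infty$. Then $G_1A=H=\mathcal H\mathcal Q\Pi$, and the induction hypothesis gives $\mathcal H\mathcal QX=0$.

Take $u\ne0$ with $u^\star B^{11}=0$. Since $B$ is non-singular, $u^\star B^{10}\neq0$. We have

$$
(u^\star\otimes\mathcal H)F(X)=u^\star B^{10}\otimes\mathcal H\mathcal PX\mathcal Q^\star .
$$

Multiplying this matrix on the right by $u\otimes\mathcal H^\star$ gives zero. As $F(X)\succeq0$, the matrix is itself zero, so $\mathcal H\mathcal PX\mathcal Q^\star=0$.

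By (7), the coefficient matrix of $GA$ is $\mathcal C=G(w)\mathcal A+\mathcal H(\mathcal P-w\mathcal Q)$. Since $\mathcal AX=0$, we get $\mathcal CX\mathcal Q^\star=0$. The rows of $\mathcal C$ are combinations of those of $\mathcal Q$, because $\deg GA<d$. Hence $\mathcal CX\mathcal C^\star=0$. □

### 4.3 Main Result

**Theorem 1** (Henrion, Bachelier and Šebek) *Let $A(s)$ be non-singular and $B$ Hermitian. In the borderline case (2), assume as in [4] that $B$ is non-singular and that the infimum in (1), if finite, is attained. Then the zeros of $A(s)$, with infinity treated as in Section 3.2, belong to $\mathcal D$ if and only if $\nu>0$.*

**Proof** Suppose that the zeros belong to $\mathcal D$, and take $G=A^{-1}$. Outside case (2), Lemma 2 and (3) give $1\le\kappa\|A\|_X$ for every feasible $X$, so $\nu\ge\kappa^{-2}>0$. In case (2), Lemma 3 shows that no feasible $X$ has zero cost, so again $\nu>0$.

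For the converse, let $s\in\mathcal D^C$, let $v$ be a unit vector, and put $x=\Pi(s)v$. Then

$$
F(xx^\star)=B(s)\otimes\mathcal Qxx^\star\mathcal Q^\star\succeq0 .
$$

Thus $xx^\star$ is feasible and $0\le\nu\le|A(s)v|^2$. A finite zero in $\mathcal D^C$ therefore gives $\nu=0$. If there is a zero at infinity and $\mathcal D^C$ is unbounded, let $s\to\infty$ in $\mathcal D^C$. Then $|A^{-1}(s)|\to\infty$, so the smallest singular value of $A(s)$ tends to zero, and $\nu=0$. □

### 4.4 Dual LMI Formulation

Define $F^D$ by $\operatorname{Trace}F^D(P)X=\operatorname{Trace}F(X)P$ for Hermitian $X$ and $P$. Let the columns of $\mathcal N$ be a basis of the null-space of $\mathcal A$.

The next statement is Corollary 1 of [4], with the condition at infinity made explicit. That condition differs from the one in Theorem 1, because the dual LMI detects any singularity of $A_d$. For non-singular $A_d$, both conditions at infinity are vacuous.

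**Corollary 1** *For non-singular $A(s)$ and Hermitian $B$, the following are equivalent.*

*(a) The finite zeros of $A$ lie in $\mathcal D$, and $B^{11}\not\succeq0$ if $A_d$ is singular.*

*(b) Some $P\succ0$ satisfies $\mathcal A^\star\mathcal A\succ F^D(P)$.*

*(c) Some $P\succ0$ satisfies $\mathcal N^\star F^D(P)\mathcal N\prec0$.*

**Proof** Run the induction of Lemma 2 with (6) in place of (4). It produces $\gamma>0$ and $P\succeq0$ such that

$$
\|GA\|_X^2+\operatorname{Trace}F(X)P\le\gamma\|A\|_X^2\qquad\text{for all }X\succeq0.\tag{9}
$$

For constant $G$, take $P=0$ and $\gamma>|G|^2$. If $(\gamma_1,P_1)$ serves for $G_1$, then (6), (7) and the inequality $(a+b)^2\le2a^2+2b^2$ show that

$$
\gamma=2|G(w)|^2+2c^2\gamma_1,\qquad P=2S+2c^2P_1
$$

serve for $G$.

Under (a) we may take $G=\Pi A^{-1}$, which has no pole at infinity when $A_d$ is non-singular. Since $\|\Pi\|_X^2=\operatorname{Trace}X$, inequality (9) says that $I+F^D(P)\preceq\gamma\mathcal A^\star\mathcal A$. Hence $(P+\varepsilon I)/\gamma$ satisfies (b) for small $\varepsilon>0$.

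Clearly (b) implies (c).

If (a) fails, there is $x\ne0$ with $\mathcal Ax=0$ and $F(xx^\star)\succeq0$. For a finite zero $z\in\mathcal D^C$, take $x=\Pi(z)v$ with $A(z)v=0$. Otherwise take $x=[0\ \cdots\ 0\ \ v^\star]^\star$ with $A_dv=0$. Then $x^\star F^D(P)x=\operatorname{Trace}F(xx^\star)P\ge0$ for every $P\succ0$, so (c) fails. □

**Remark 1** If (1) is normalized by $\operatorname{Trace}X=1$ instead, its value is positive exactly when (a) holds. One direction is Lemma 2 with $G=\Pi A^{-1}$, and the other follows from the vector $x$ just constructed.

## 5 Illustration

### 5.1 A Repeated Zero

Take $A(s)=(s+1)^2$ and the open left half-plane, $B(s)=s+s^\star$. For $z=-1$ and $w=0$, inequality (5) holds with $u=c=1$. Thus $\|sH\|_X\le\|(s+1)H\|_X$. Up to sign, the two divisions (7) are

$$
1=A-s(s+2),\qquad (s+1)(s+2)=2A-s(s+1).
$$

They give

$$
\|1\|_X\le\|A\|_X+\|(s+1)(s+2)\|_X\le4\|A\|_X ,
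$$

so $\nu\ge1/16$.

### 5.2 The Borderline Case

The attainment assumption cannot be dropped in case (2). Let

$$
A(s)=\begin{bmatrix}1&-s\\0&1\end{bmatrix},\qquad
B(s)=\begin{bmatrix}ss^\star&2s^\star\\2s&1\end{bmatrix}.
$$

The only zero of $A$ is at infinity, and it belongs to $\mathcal D$ because $\mathcal D^C=\{0\}$. The matrix $B$ has eigenvalues $1,1,2,-2$. For $\varepsilon>0$, both

$$
X=\begin{bmatrix}1&0&0&1\\0&\varepsilon&0&0\\0&0&4/\varepsilon&0\\1&0&0&1\end{bmatrix}
\quad\text{and}\quad
F(X)=\begin{bmatrix}4/\varepsilon&0&0&2\\0&1&0&0\\0&0&1&0\\2&0&0&\varepsilon\end{bmatrix}
$$

are positive semidefinite. The matrix $X/(1+\varepsilon)$ is feasible with cost $\varepsilon/(1+\varepsilon)$, so $\nu=0$.

Counting infinity as unstable for this region would not help. The same region is described by $B(s)=Es+E^\star s^\star$, where $E=\operatorname{diag}(1,-1,j,-j)$ and $j^2=-1$. Now $F(X)\succeq0$ forces $\mathcal PX\mathcal Q^\star=0$. The cost is then at least $\operatorname{Trace}X_0$, so $\nu\ge1$.

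## 6 Conclusion

The LMI test of [4] is exact because a linear factor can be replaced by one vanishing in $\mathcal D$, at the price of a constant independent of the admissible point. One such replacement for each pole of $A^{-1}$ proves the theorem, apart from a borderline case that yields to the same division. The remainders of these inequalities add up to a solution of the dual LMI. The constants depend on the zeros and on the auxiliary points $w$, and we have not tried to optimize them.

## Appendix

The Appendix of [4] offers an optional reduction of the size of the LMI. Its output is a representation $A(s)=A_0+sL(I-sD)^{-1}R$ in which $[R\ \ D]$ has full row rank and $[L^\star\ \ D^\star]^\star$ has full column rank. The matrix $D$ is nilpotent: it is so initially, and each step passes to a diagonal block of a similar block triangular matrix. Problem (1) is then formed with

$$
\mathcal A=[A_0\ \ L],\qquad \mathcal Q=[R\ \ D],\qquad \mathcal P=[0\ \ I].
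$$

Outside case (2), Theorem 1 and its proof apply to this problem as well. Put

$$
\Pi(s)=\begin{bmatrix}I_n\\ s(I-sD)^{-1}R\end{bmatrix},
$$

so that again $A=\mathcal A\Pi$ and $\mathcal P\Pi=s\mathcal Q\Pi$. Read "degree at most $d$" as "of the form $\mathcal C\Pi$", and "degree less than $d$" as "of the form $\mathcal H\mathcal Q\Pi$". Two facts must be checked.

- *The product $\mathcal C\Pi$ determines $\mathcal C$.* Since $[R\ \ D]$ is onto and $D$ is nilpotent, the columns of $R,DR,D^2R,\dots$ span the whole space. So $\mathcal C\Pi=0$ implies $\mathcal C=0$.
- *Division (7) is possible.* The null-space of $\mathcal P-w\mathcal Q$ is the range of $\Pi(w)$. So $\mathcal C\Pi(w)=0$ implies $\mathcal C=\mathcal H(\mathcal P-w\mathcal Q)$ for some $\mathcal H$, that is, $\mathcal C\Pi=(s-w)\mathcal H\mathcal Q\Pi$.

In case (2), the reduced problem always has value zero, so it counts the zero at infinity as unstable. Indeed,

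$$
\begin{bmatrix}\mathcal A\\ \mathcal Q-\mathcal P/s\end{bmatrix}\Pi A^{-1}=\begin{bmatrix}I_n\\0\end{bmatrix},
$$

and $\Pi A^{-1}$ is unbounded as $s\to\infty$. The limit of the square matrix on the left is therefore singular, so $\mathcal Ax=0$ and $\mathcal Qx=0$ for some $x\neq0$. By the column rank condition, the first $n$ entries of $x$ are not all zero. Since $F(xx^\star)=B^{11}\otimes\mathcal Pxx^\star\mathcal P^\star\succeq0$, a multiple of $xx^\star$ is feasible with zero cost.
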